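# How a subthreshold adaptation current can raise the gain and lower the variability of integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow voltage-dependent adaptation currents are thought to raise the response threshold of a neuron, flatten its input-output (I-O) curve and make its spiking more irregular. The analytical support for this view replaces the current by its trial average. Here we ask how far the conclusions extend. For the adaptive exponential integrate-and-fire neuron with white-noise input and an unaveraged current, we derive the spike rate and the coefficient of variation (CV) of the inter-spike intervals explicitly, near and below threshold. The formulas hold in the limit of a large product $a\tau_w$ of adaptation conductance and time constant, with the other rescaled parameters fixed.

For the perfect integrator without spike-triggered adaptation, the averaged rate is an upper bound for all parameters, but for large $a\tau_w$ its worst-case error is at least of order $\sqrt{a/(C\tau_w)}$. In this neuron, adaptation can multiply the gain by an arbitrarily large factor, noise can lower the rate, and a current that is inhibitory on average can divide the CV by an arbitrarily large factor. Below threshold, the limiting CV of leaky and perfect neurons always exceeds $1/\sqrt2$, and this bound is sharp. Finally, in the averaged leaky model, adaptation lowers the gain at every rate if and only if the noise is at or above an explicit critical level.

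## Introduction

Ladenbauer et al. (2014) compared two types of adaptation current in the adaptive exponential integrate-and-fire (aEIF) model (Brette and Gerstner 2005). They found that a subthreshold current shifts the I-O curve, reduces its slope at low rates and increases the variability of inter-spike intervals (ISIs). They supported this with formulas for the adaptive perfect integrator (aPIF). Without spike-triggered adaptation, these formulas make three predictions:

- The gain never exceeds that of the non-adapting neuron.
- The rate increases with the noise.
- Adaptation increases the CV whenever the mean voltage lies above the reversal potential of the current.

The formulas neglect fluctuations of the adaptation current. Other treatments expand around slow adaptation (Brunel et al. 2003; Hertäg et al. 2014), assume weakly perturbed tonic firing (Shiau et al. 2015), or approximate first passage times by level crossings (Verechtchaguina et al. 2006). Subthreshold adaptation can also produce damped oscillations and bistability (Touboul and Brette 2008). Bistable neurons can be slowed by noise and can fire very irregularly, which has been studied by simulation and weak-noise two-state descriptions (Gutkin et al. 2009; Buchin et al. 2016; Kullmann et al. 2022; Yamakou et al. 2026). To our knowledge, no explicit I-O curve across the threshold has been proved for the unaveraged model at finite noise.

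Here we obtain such a curve, together with the CV, for large $a\tau_w$. The neuron is then a weakly damped oscillator whose energy changes slowly. Averaging over the oscillation is a classical idea (Khasminskii 1968). Our closest precedents are the low-friction theory of a particle in a tilted periodic potential (Risken 1996, ch. 11) and the radial Ornstein–Uhlenbeck approximation of the Morris–Lecar neuron (Ditlevsen and Greenwood 2013). The additional difficulty here is the reset, which cuts the orbits and leaves a memory in the adaptation current.

We use the limit to construct counterexamples to all three predictions and to prove a sharp lower bound on the limiting CV. We then determine exactly when gain reduction holds in the averaged leaky model.

## Materials and Methods

**Neuron model**

The membrane voltage $V$ and adaptation current $w$ obey

$$dV=\Big[f(V)+\mu-\frac wC\Big]dt+\sigma\,dB,\qquad \tau_w\,dw=[a(V-E_w)-w]\,dt,\tag{1}$$

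where $B$ is a standard Brownian motion and

$$f(V)=\frac{g_L}{C}\Big[-(V-E_L)+\Delta_Te^{(V-V_T)/\Delta_T}\Big].$$

When $V$ reaches the finite value $V_s$, it is reset to $V_r<V_s$ and $w$ increases by $b$. We assume $a,\sigma>0$ and $b,g_L\ge0$. The leaky model omits the exponential term, and the aPIF model has $g_L=0$. We write

$$\Delta V=V_s-V_r,\qquad \ell=\Delta V/2,\qquad V_m=(V_s+V_r)/2.$$

A refractory period that clamps both variables adds a constant to every ISI, and we set it to zero.

Let $N(t)$ be the spike count and $T_+(t)$ the time from $t$ to the next spike. We define

$$r=\lim_{t\to\infty}\frac{\mathbb EN(t)}t,\qquad \bar T_+=\lim_{t\to\infty}\frac1t\int_0^t\mathbb ET_+(t')\,dt',\qquad \mathrm{CV}^2=2r\bar T_+-1.\tag{2}$$

A stationary spike train with ISI $T$ has $\bar T_+=\langle T^2\rangle/(2\langle T\rangle)$, so this is the usual CV. The limits may be taken along any sequence of times for which they exist, from any initial distribution with finite moments. Our results hold for every such choice, so no ergodic theorem is needed.

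**Rescaling**

Choose a reference voltage $V_*\le V_m$ and put

$$\omega=\sqrt{\frac a{C\tau_w}},\qquad \varepsilon=\frac1{\omega\tau_w}=\sqrt{\frac C{a\tau_w}},\qquad \mu=\frac aC(V_*-E_w)+\omega\ell J.\tag{3}$$

The last relation defines the rescaled input $J$. In the variables $x=(V-V_*)/\ell$, $y=(\mu-w/C)/(\omega\ell)$ and $s=\omega t$, eq. (1) becomes exactly

$$dx=[y+\varepsilon F(x)]\,ds+\sqrt{2\varepsilon D}\,dB,\qquad dy=[-x+\varepsilon(J-y)]\,ds,\tag{4}$$

with reset $(h,y)\mapsto(h-2,\,y-\varepsilon\beta)$. The parameters are

$$D=\frac{\sigma^2\tau_w}{2\ell^2},\qquad \beta=\frac{\tau_wb}{C\ell},\qquad F(x)=\frac{\tau_w}{\ell}f(V_*+\ell x),\qquad h=\frac{V_s-V_*}\ell\ge1.$$

We let $\varepsilon\to0$ with $D,\beta,F,h$ fixed, while $J$ converges to a finite limit, again called $J$. This covers two situations:

- $a\to\infty$, with the noise and all other neuron parameters fixed;
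- $\tau_w\to\infty$ at any fixed $a>0$, with $\sigma^2$, $b$ and $g_L$ proportional to $1/\tau_w$.

We call $h=1$ *near threshold* and $h>1$ *below threshold*.

**Limiting spike rate and CV**

Define the energy $H=(x^2+y^2)/2$ and the angle $\theta$ by $x=\sqrt{2H}\sin\theta$, $y=\sqrt{2H}\cos\theta$. Put $H_s=h^2/2$ and $H_r=(h-2)^2/2$. Between spikes, the generator of eq. (4) on the half-plane $\Omega=\{x\le h\}$ is $\mathcal L=\mathcal L_0+\varepsilon\mathcal L_1$, where

$$\mathcal L_0=y\partial_x-x\partial_y=\partial_\theta,\qquad \mathcal L_1=F\partial_x+(J-y)\partial_y+D\partial_x^2.$$

Define $U$ by $U(0)=0$ and

$$HU'(H)=H-\frac1{2\pi}\int_{-\pi}^{\pi}xF(x)\,d\theta .$$

Since $F$ is entire, so is $U$. The mean of $\mathcal L_1\varphi(H)$ over a circle is

$$\bar{\mathcal L}\varphi=DH\varphi''+(D-HU')\varphi'.$$

For entire $g$, the equation $\bar{\mathcal L}\varphi=-g$ with $\varphi(H_s)=0$ has the entire solution

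$$\mathcal Kg(H)=\int_H^{H_s}\frac{e^{U(H')/D}}{DH'}\int_0^{H'}g(H'')\,e^{-U(H'')/D}\,dH''\,dH'.$$

We set

$$M=\mathcal K1,\qquad \Sigma=\mathcal K\big[2DH(M')^2\big].\tag{5}$$

Then $\bar{\mathcal L}M=-1$ and $\bar{\mathcal L}(\Sigma+M^2)=-2M$.

For $h=1$ and $\varepsilon=0$ there are two kinds of periodic orbit:

- For $H<1/2$, the orbit is a full circle, with spike frequency $n(H)=0$.
- For $H>1/2$, it is the arc $|\theta|\le\alpha=\arcsin(1/\sqrt{2H})$, closed by the reset, with $n(H)=1/(2\alpha)$.

Denoting the mean over $\theta$ on the orbit by an overline, define

$$u=\overline{x^2},\qquad v=D+\overline{xF}-\overline{y^2}+n\Big(2J-\beta\sqrt{(2H-1)^+}\Big),\tag{6}$$

$$p(H)=\frac1{Z\,u(H)}\exp\int_{1/2}^H\frac{v(H')}{D\,u(H')}\,dH',\qquad R(J,D)=\int_{1/2}^\infty n\,p\,dH,\tag{7}$$

where $Z$ normalizes $p$ on $(0,\infty)$.

**Theorem 1.** *In the limit described above, the aEIF, leaky and aPIF models satisfy the following.*

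*(a) Near threshold,*
$$\frac r\omega\to R(J,D),\qquad \varepsilon\,\mathrm{CV}^2\to2R(J,D)\int_0^{1/2}Mp\,dH>0.$$

*(b) Below threshold,*
$$r\tau_w\to\frac1{M(H_r)},\qquad \mathrm{CV}^2\to\frac{\Sigma(H_r)}{M(H_r)^2}.$$

The next four subsections give the proof. The letter $K$ denotes constants independent of small $\varepsilon$.

**Moment bounds and balance equation**

Choose a smooth function $k$ with $k(h)=-\beta/2$, $k(h-2)=\beta/2$, $k'\le1/2$, and $k'=1/2$ for $x\le h-3$. Define the corrected energy

$$G=H+\varepsilon k(x)y .$$

Let $\delta=H_s-H_r=2(h-1)$. A spike changes $H$ by $-\delta-\varepsilon\beta y+\varepsilon^2\beta^2/2$ and changes $\varepsilon ky$ by $\varepsilon\beta y-\varepsilon^2\beta^2/2$. Hence every spike lowers $G$ by exactly $\delta\ge0$. Between spikes,

$$\mathcal LG=\varepsilon Q+O\big(\varepsilon^2(1+H)\big),\qquad Q=D+xF+Jy-y^2+\mathcal L_0(ky).$$

On $\Omega$ we have $F=-\gamma x+O(1)$ with $\gamma=g_L\tau_w/C\ge0$. Since $\mathcal L_0(ky)=k'y^2-xk$, it follows that $Q\le-H+K(1+\sqrt H)$.

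For small $\varepsilon$, the function $W=1+G$ is therefore comparable to $1+H$, with $\mathcal LW\le\varepsilon(K-W/2)$ and $(\partial_xW)^2\le KW$. For each integer $j\ge1$ this gives $\mathcal LW^j\le\varepsilon(K_j-W^j/4)$. Spikes do not increase $W^j$. They cannot accumulate while $W$ is bounded, because the drift of $x$ is then bounded. Itô's formula, localization and Fatou's lemma now give non-explosion and

$$\mathbb EW_s^j\le e^{-\varepsilon s/4}\,\mathbb EW_0^j+4K_j .$$

Consequently, along a subsequence of the times in eq. (2), the time-averaged law of $(x,y)$ converges to a probability measure on $\Omega$. We write $\langle\cdot\rangle_\varepsilon$ for its expectation. Its moments are bounded uniformly in $\varepsilon$. If $\varphi$ is smooth and grows at most polynomially together with its first two derivatives, Itô's formula gives the balance equation

$$\langle\mathcal L\varphi\rangle_\varepsilon=\lim_{s\to\infty}\frac1s\,\mathbb E\sum_{\text{spikes before }s}\big[\varphi(\text{before reset})-\varphi(\text{after reset})\big].\tag{8}$$

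In particular, $\varphi=x$ yields

$$2r/\omega=\langle y+\varepsilon F\rangle_\varepsilon\le K.\tag{9}$$

Every sequence $\varepsilon\to0$ has a subsequence along which these measures converge, with all moments, to a probability measure $\Pi$. It suffices to prove Theorem 1 along such subsequences. For smooth $\varphi$ with bounded $\varphi'$ and $\varphi''$, the chain rule gives

$$\varepsilon^{-1}\langle\mathcal L\varphi(G)\rangle_\varepsilon\to\big\langle Dx^2\varphi''(H)+Q\varphi'(H)\big\rangle_\Pi.\tag{10}$$

**Waiting time to the next spike**

We use a perturbed test function (see Kushner 1984), built from two antiderivatives in the angle:

$$I_1g=\frac1{2\pi}\int_0^{2\pi}t\,g(H,\theta+t)\,dt,\qquad I_2g=\int_0^\theta g(H,\theta')\,d\theta'.$$

The first is an integral over rotations, so it preserves smoothness on the plane. The function $\mathcal L_0I_1g$ equals $g$ minus its circle mean. The second is defined on $\Omega\cap\{H>H_s\}$, where $\theta$ is single-valued, with range $[-\pi-\alpha,\alpha]$ and $\alpha=\arcsin(h/\sqrt{2H})$. There $\mathcal L_0I_2g=g$.

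Fix $\eta>0$ and choose $H_s<H_0<H_1$ with $|M|\le\eta$ on $[H_s,H_1]$. Multiply $M$ by a smooth cutoff with values in $[0,1]$ that equals $1$ up to $H_0$ and $0$ beyond $H_1$. Call the product $\tilde M$. Since $M$ decreases and vanishes at $H_s$, we have $|\tilde M-M^+|\le\eta$.

The function $g=1+\mathcal L_1\tilde M(H)$ has zero mean on every circle with $H\le H_0$. Using a smooth partition of unity in $H$, write $g=g_1+g_2$, where $g_1$ vanishes for $H\ge H_0$ and $g_2$ vanishes for $H$ in a neighborhood of $[0,H_s]$. Then $\psi=I_1g_1+I_2g_2$ is smooth on $\Omega$ and satisfies $\mathcal L_0\psi=g$.

For $H\ge H_1$ we have $\psi=\theta$. The coefficients of $\mathcal L_1$ grow at most linearly on $\Omega$, so both $\psi$ and $\mathcal L_1\psi$ are bounded. Thus

$$\mathcal L\big[\tilde M(H)-\varepsilon\psi\big]=-\varepsilon+O(\varepsilon^2)\quad\text{uniformly on }\Omega .$$

Apply optional stopping at the next spike, where $H\ge H_s$ and hence $|\tilde M|\le\eta$. The mean rescaled waiting time $t_\varepsilon(x,y)$ is finite and satisfies

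$$\sup_\Omega|\varepsilon t_\varepsilon-M^+(H)|\le2\eta+O(\varepsilon).$$

The physical waiting time is $t_\varepsilon/\omega=\tau_w\varepsilon t_\varepsilon$. Since $\eta$ was arbitrary,

$$\bar T_+/\tau_w\to\langle M^+(H)\rangle_\Pi.\tag{11}$$

**Steady state near threshold**

Let $h=1$. Suppose $\varphi$ is smooth, has compact support and satisfies $\varphi(1,y)\ge\varphi(-1,y)$ for all $y$. Every summand in eq. (8) is then at least $-K\varepsilon$. By eq. (9),

$$\langle\mathcal L_0\varphi\rangle_\Pi\ge0,\tag{12}$$

with equality if $\varphi(1,y)=\varphi(-1,y)$ for all $y$.

We first identify the angular distribution. Taking $\varphi=I_1g$, with $g$ supported in $\{H<1/2\}$, shows that $\Pi$ is uniform on the circles in this disc.

Next take $\varphi=I_2g$, with $g$ compactly supported in $\Omega\cap\{H>1/2\}$. Then

$$\varphi(1,y)-\varphi(-1,y)=\begin{cases}\int_{-\alpha}^{\alpha}g\,d\theta,&y>0,\\[2pt]-\int_{-\pi-\alpha}^{-\pi+\alpha}g\,d\theta,&y<0.\end{cases}$$

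If $g\le0$ and $g$ vanishes on the arcs $|\theta|\le\alpha$, eq. (12) forces $\langle g\rangle_\Pi=0$. So in $\{H>1/2\}$ the measure $\Pi$ is carried by these arcs.

For general $g$, apply the same construction to $(g-\bar g)\chi(\theta)$. Here $\chi$ is smooth, vanishes for $\theta\le-\pi/2$, and equals $1$ on the arcs at all energies in the support of $g$. Both integrals then vanish, so $\langle g-\bar g\rangle_\Pi=0$. Thus $\Pi$ is uniform on the arcs.

We now identify the law $P$ of $H$. Spikes leave $G$ unchanged, so the right side of eq. (10) is zero. Let $q$ and $\tilde q$ be the images under $H$ of the measures $x^2\Pi$ and $Q\Pi$. We obtain

$$Dq'=\tilde q\quad\text{as distributions on }\mathbb R.\tag{13}$$

Since $\tilde q$ is a finite signed measure, $q$ has a density of bounded variation.

In particular, any mass of $\Pi$ on the circle $H=1/2$ lies at the points $z_0=(0,\pm1)$. To exclude it, take a compactly supported smooth $\varphi$ with $\partial_x\varphi(0)=1$, and apply the equality case of eq. (12) to $j^{-1}\varphi(j(z-z_0))$, where $z=(x,y)$. As $j\to\infty$, dominated convergence gives $\Pi(\{z_0\})=0$.

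On an arc, $\bar y=2n$ and $\overline{\mathcal L_0(ky)}=-n\beta\sqrt{2H-1}$. On a circle, both means vanish. Hence $\bar Q=v$, so $q=uP$ and $\tilde q=vP$.

On $(0,\infty)$, eq. (13) now reads $Dq'=(v/u)q$, with $v/u$ locally bounded. So $P$ has a density proportional to eq. (7) there. Near zero, $q\propto He^{-U/D}$, so $q$ has no jump at $0$. Since $Q(0,0)=D>0$, eq. (13) excludes an atom of $P$ at $0$. Thus $P$ has density $p$.

Eq. (9) gives $r/\omega\to\langle y\rangle_\Pi/2=R$. Finally, $\varepsilon\,\mathrm{CV}^2=2(r/\omega)(\bar T_+/\tau_w)-\varepsilon$, and eq. (11) completes part (a).

**Steady state below threshold**

Let $h>1$. Eq. (8) with $\varphi=G$ gives $\delta r/\omega=O(\varepsilon)$. Along a further subsequence, $r\tau_w=r/(\varepsilon\omega)$ therefore tends to a finite limit $\rho$.

For compactly supported $\varphi$, the right side of eq. (8) now tends to zero, so $\langle\mathcal L_0\varphi\rangle_\Pi=0$. Hence $\Pi$ is rotation invariant. Being carried by $\Omega$, it is carried by the disc $H\le H_s$.

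Choose a smooth convex $\varphi$, with bounded $\varphi'$ and $\varphi''$, that vanishes up to $H_s$ and is positive beyond it. The right side of eq. (10) is then zero. The decrement $\varphi(G)-\varphi(G-\delta)$ is nonnegative, and it is bounded away from zero for $G\ge H_s+\eta$. By eq. (8), spikes with $G\ge H_s+\eta$ have rescaled rate $o(\varepsilon)$, for every $\eta>0$. On the other hand, $G\ge H_s-\varepsilon^2\beta^2/8$ just before every spike.

For any smooth compactly supported $\varphi$, eqs. (8) and (10) therefore give

$$\langle\bar{\mathcal L}\varphi(H)\rangle_\Pi=\rho\,[\varphi(H_s)-\varphi(H_r)].$$

Taking $\varphi=M$ on $[0,H_s]$ gives $\rho M(H_r)=1$. Taking $\varphi=\Sigma+M^2$ there gives

$$2\langle M\rangle_\Pi=\rho\,[\Sigma(H_r)+M(H_r)^2].$$

Together with eqs. (2) and (11), this proves part (b). ∎

## Results

**Threshold and gain of the perfect integrator**

We first consider the aPIF model with $b=0$ and take $V_*=V_m$. In our variables, the averaged rate of Ladenbauer et al. (2014, eqs. 19 and 36) is

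$$r_{\rm av}=\omega R_{\rm av},\qquad R_{\rm av}=\tfrac14\Big(J+\sqrt{J^2+4D}\Big).\tag{14}$$

It increases with $D$, and its gain $dr_{\rm av}/d\mu$ is below the non-adapting value $1/\Delta V$. The gain of the limiting curve in eq. (7) is $2\,\partial_JR/\Delta V$.

**Theorem 2.** *For the aPIF model with $b=0$:*

*(a) $r\le r_{\rm av}$ for all parameter values. Moreover, $R/R_{\rm av}\to1$ as $D\to\infty$ with $J/\sqrt D$ fixed.*

*(b) There is a constant $J_c>\pi/4$ such that, as $D\to0$, $R(J,D)$ tends to zero for $J<J_c$ and to a limit greater than $1/\pi$ for $J>J_c$.*

*(c) There is $c_1>0$ such that $\sup_J\partial_JR\ge c_1/D$ for all small $D$.*

*(d) There are $n_c,c_2>0$ such that $R(J_c,D)=n_c-c_2\sqrt D+O(D)$ as $D\to0$.*

*Proof.* For every $\varepsilon$, spikes preserve $H$ and $\mathcal LH=\varepsilon(D+Jy-y^2)$. This is bounded above, so $\mathbb EH=O(s)$ and $\mathbb E|x|=O(\sqrt s)$ at large times $s$. Let $\hat y$ be the average of $\mathbb Ey$ over $[0,s]$. Since $\mathbb EH\ge0$, Jensen's inequality gives

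$$\hat y^2\le J\hat y+D+O(1/s).$$

Integrating the equation for $x$ gives $\hat y\to2r/\omega$. Hence $r\le r_{\rm av}$.

For $H>1/2$, $u$ is the mean of $x^2$ on $[-1,1]$ under a weight that increases with $|x|$. Thus

$$\tfrac13\le u\le1,\qquad \overline{y^2}=2H-u,\qquad 2n=\sqrt{2H}+O(1).\tag{15}$$

With $J=j\sqrt D$ and $H=D\zeta$, we get, uniformly,

$$v/D=1+j\sqrt{2\zeta}-2\zeta+O(D^{-1/2}).$$

The leading expression has one positive root $\zeta_0$. Outside any neighborhood of $\zeta_0$, the derivative of $\log(up)$ with respect to $\zeta$ is at least a positive multiple of $D$ on the left, and at most a negative multiple of $D$ on the right. On $(0,1/2)$, $p$ is comparable to its values near $1/2$. So $\zeta$ concentrates at $\zeta_0$ with exponential tails, and

$$R/\sqrt D\to\tfrac12\sqrt{2\zeta_0}=\tfrac14\big(j+\sqrt{j^2+4}\big).$$

This proves (a).

For the other parts, write $p\propto p_0\,e^{-\Psi_J/D}$. The factor $p_0=u^{-1}\exp\int_{1/2}^Hu^{-1}$ is independent of $J$ and $D$, and

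$$\Psi_J(H)=\begin{cases}H,&H\le1/2,\\[2pt]\dfrac12+\displaystyle\int_{1/2}^H\frac{Y_+-2J}{Y_-}\,dH',&H>1/2,\end{cases}\qquad Y_\pm=2H\alpha\pm\sqrt{2H-1}.$$

Here we used $\overline{y^2}=nY_+$ and $u=nY_-$. By eq. (15), $p_0\le3e^{3H}$, and $\Psi_J$ grows quadratically, locally uniformly in $J$. Laplace's method therefore applies.

We have $Y_+(1/2)=\pi/2$, $Y_+'=2\alpha>0$ and $Y_+\to\infty$. For $J\le\pi/4$, the only local minimum of $\Psi_J$ is at $0$. For $J>\pi/4$, there is exactly one more. It is nondegenerate and lies at the solution $H_J$ of $Y_+(H_J)=2J$. Its value decreases continuously and strictly from $1/2$ to $-\infty$ as $J$ increases. Define $J_c$ by

$$\Psi_{J_c}(H_{J_c})=0.\tag{16}$$

As $D\to0$, the density $p$ concentrates at $0$ for $J<J_c$ and at $H_J$ for $J>J_c$. Since $n(H_J)>1/\pi$, this proves (b).

Let $\kappa(H)=\int_0^Hn/u\,dH'$. Differentiating eq. (7) gives

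$$\partial_JR=\frac2D\,\mathrm{Cov}_p(n,\kappa).$$

By continuity, there are inputs $J_D\to J_c$ at which $p$ gives mass $1/2$ to $(0,1/2)$. Along them, $p$ tends to equal point masses at $0$ and $H_{J_c}$. The covariance tends to $n_c\,\kappa(H_{J_c})/4>0$, where $n_c=n(H_{J_c})$. This proves (c).

At $J=J_c$, the boundary minimum has unnormalized mass asymptotic to $2D$. The interior minimum has mass $c\sqrt D\,(1+O(D))$ for some $c>0$. The conditional mean of $n$ given $H>1/2$ is $n_c+O(D)$. Hence $R=n_c(1-2\sqrt D/c)+O(D)$, which proves (d). ∎

Numerical quadrature of eq. (16) gives $J_c\approx1.43$ and $n_c\approx0.71$. These values are not used in the proofs.

Theorem 1 transfers strict inequalities between finitely many values of $R$ to the neuron itself. For the aPIF model with $b=0$, every fixed $a>0$ and all sufficiently large $\tau_w$, we obtain:

1. **Error of the averaged rate.** Given $c<J_c/2$, there are inputs $(\mu,\sigma)$ with $r_{\rm av}-r\ge c\sqrt{a/(C\tau_w)}$. The ratio $r/r_{\rm av}$ can be made as small as prescribed at the same time. This follows from (b), since $R_{\rm av}\ge J/2$.
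2. **Gain.** Given any factor, there are a noise level and two mean inputs between which the slope of the I-O curve exceeds $1/\Delta V$ by that factor.
3. **Noise.** There are a mean input and two noise levels for which the stronger noise gives the lower rate.

**Spiking variability**

Near threshold, the averaged aPIF formula with $b=0$ (Ladenbauer et al. 2014, eq. 26) gives $\mathrm{CV}^2=\varepsilon D/(2R_{\rm av})$. By Theorem 1(a), the true value is of order $1/\varepsilon$. Averaging thus underestimates $\mathrm{CV}^2$ by a factor of order $a\tau_w/C$. Below threshold, the error can have the opposite sign.

**Theorem 3.**

*(a) For the leaky and aPIF models with any $b\ge0$, the limiting CV below threshold exceeds $1/\sqrt2$. No larger constant is valid.*

*(b) Consider the aPIF model with $b=0$ and $E_w<V_m$. Choose $\mu$ so that the non-adapting neuron has a prescribed value $\mathrm{CV}_0>0$. For every $\eta>0$ there is $D$ such that, for all small $\varepsilon$, the adapting neuron with the same input has a lower rate, $\langle V\rangle>E_w$ and $|\mathrm{CV}-1|<\eta$.*

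*Proof.* In these models $U=(1+\gamma)H$. Put $z=(1+\gamma)H/D$, with corresponding values $z_r<z_s$. Let $m(z)=(e^z-1)/z$ and $\Lambda(z)=\int_0^zm$. Eq. (5) gives

$$(1+\gamma)M(H_r)=\Lambda(z_s)-\Lambda(z_r),$$

$$(1+\gamma)^2\,\Sigma(H_r)=\int_{z_r}^{z_s}\frac{e^z}z\int_0^z2m(t)(1-e^{-t})\,dt\,dz.\tag{17}$$

Both $m(t)$ and $1-e^{-t}$ increase, and the latter is strictly concave and vanishes at zero. Chebyshev's integral inequality yields

$$\int_0^z2m(t)(1-e^{-t})\,dt\ge\Lambda(z)\,\frac2z\int_0^z(1-e^{-t})\,dt>\Lambda(z)(1-e^{-z}).$$

The outer integrand in eq. (17) therefore exceeds $m\Lambda=(\Lambda^2/2)'$, and

$$\lim_{\varepsilon\to0}\mathrm{CV}^2>\frac{\Lambda(z_s)+\Lambda(z_r)}{2[\Lambda(z_s)-\Lambda(z_r)]}\ge\frac12.$$

For small $z$, we have $m\sim1$ and the outer integrand is asymptotic to $z$. Thus, as $D\to\infty$,

$$DM(H_r)\to H_s-H_r,\qquad \frac{\Sigma(H_r)}{M(H_r)^2}\to\frac{H_s+H_r}{2(H_s-H_r)}.\tag{18}$$

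The last expression equals $1/2$ when $V_*=V_r$. This proves (a).

For (b), take $V_*=E_w$ and $\mu=\sigma^2/(\mathrm{CV}_0^2\,\Delta V)$. Then $J=\varepsilon D/\mathrm{CV}_0^2\to0$. The non-adapting rate is $r_0=\mu/\Delta V$, so Theorem 1(b) gives

$$\frac r{r_0}\to\frac{2\,\mathrm{CV}_0^2}{DM(H_r)}.\tag{19}$$

As $D\to0$, both $z_s$ and $z_s-z_r$ diverge. For large $z$, we have $m\sim e^z/z$ and the outer integrand in eq. (17) is asymptotic to $2e^{2z}/z^2$. Hence

$$M(H_r)\sim e^{z_s}/z_s,\qquad \Sigma(H_r)\sim e^{2z_s}/z_s^2.$$

The limiting CV tends to $1$ and the ratio in eq. (19) tends to $0$. Finally, eq. (8) applied to $V$ and $w$ gives

$$a(\langle V\rangle-E_w)=\langle w\rangle=C\,\Delta V\,(r_0-r)>0.\qquad∎$$

Since $\mathrm{CV}_0$ is arbitrary, adaptation can divide the CV by any factor while being inhibitory on average.

It can also take the CV below one. Use the voltages of Ladenbauer et al., $E_w=-80$, $V_r=-70$ and $V_s=-40$ mV, in the aPIF model with $b=0$ and $\mathrm{CV}_0=1$. Then $H_s=32/9$ and $H_r=2/9$. Letting $\varepsilon\to0$ and then $D\to\infty$, eqs. (18) and (19) give

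$$r/r_0\to3/5,\qquad \mathrm{CV}^2\to17/30.$$

The averaged formulas give the same rate in this limit, but $\mathrm{CV}^2\to5/3$. They predict that the CV rises from $1$ to about $1.29$, whereas it falls to about $0.75$.

**Gain in the averaged leaky model**

We finally ask how far gain reduction extends when the averaging is accepted. The current $w$ is now replaced by the constant

$$\bar w=a(\langle V\rangle-E_w)+\tau_wbr,$$

and no limit is taken.

**Theorem 4.** *Consider the averaged leaky model with $g_L>0$ and fixed $b\ge0$. Put*
$$\sigma_c^2=\frac{g_L\,\Delta V^2}{6C}.$$

*(a) If $\sigma\ge\sigma_c$, the steady state is unique for every $\mu$ and $a\ge0$, and the gain at any given rate decreases strictly with $a$.*

*(b) If $\sigma<\sigma_c$, then at every sufficiently high rate the gain increases with $a$ until it diverges. For large $a$, some inputs have at least three steady states.*

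*Proof.* Let $\lambda=g_L/C$, and let $\xi=\mu-\bar w/C-\lambda(V_m-E_L)$ be the drift at $V_m$. The classical formula for the mean ISI (Siegert 1951; Brunel and Hakim 1999) reads, after a change of variable,

$$\frac1r=T(\xi)=\int_0^\infty e^{-\xi t}\,\Gamma(t)\,dt,\qquad \Gamma(t)=\Delta V\,e^{-\lambda\sigma^2t^2/4}\,\frac{\sinh(\lambda\ell t)}{\lambda\ell t}.$$

Thus $r$ increases from $0$ to $\infty$ with $\xi$, and $d\xi/dr=T^2/|T'|$. The voltage balance $\Delta V\,r=\xi-\lambda(\langle V\rangle-V_m)$ gives

$$\mu=\xi+\frac a{g_L}(\xi-\Delta V\,r)+\frac{\tau_wb}C\,r+\text{const},$$

$$\frac{d\mu}{dr}=\frac{d\xi}{dr}+\frac a{g_L}\Big(\frac{d\xi}{dr}-\Delta V\Big)+\frac{\tau_wb}C.\tag{20}$$

The effect of $a$ is therefore decided by the sign of $d\xi/dr-\Delta V$.

Put $c=\lambda(\sigma_c^2-\sigma^2)/4$. From $\sinh t/t=\prod_{j\ge1}\big(1+t^2/(j\pi)^2\big)$ we obtain, for $t>0$,

$$(\log\Gamma)''<\frac{\lambda^2\ell^2}3-\frac{\lambda\sigma^2}2=2c.$$

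If $c\le0$, then $\Gamma$ is strictly log-concave, so $\Gamma(t')\Gamma(t-t')>\Delta V\,\Gamma(t)$ for $0<t'<t$. Integrating over $t'$ and taking Laplace transforms gives $T^2>\Delta V\,|T'|$. Eq. (20) is then positive and strictly increasing in $a$.

For any $c$, we have $\Gamma=\Delta V(1+ct^2+O(t^4))$ near zero. As $\xi\to\infty$, Watson's lemma gives

$$\xi-\Delta V\,r\to0,\qquad \frac{d\xi}{dr}=\Delta V\big(1-2c\,\xi^{-2}+O(\xi^{-4})\big).$$

Hence $\mu\to\infty$ as $r\to\infty$, while $\mu\to-\infty$ as $r\to0$. This completes (a).

If $c>0$, then at every sufficiently high rate eq. (20) decreases linearly in $a$ and eventually becomes negative. The function $\mu(r)$ then takes some value at least three times, which proves (b). ∎

For $g_L/C=0.05\ \mathrm{ms}^{-1}$ and $\Delta V$ between 20 and 30 mV, $\sigma_c$ is about $1.8$ to $2.7\ \mathrm{mV}/\sqrt{\mathrm{ms}}$. This is comparable to the noise levels used by Ladenbauer et al.

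## Discussion

We have derived the spike rate and ISI CV of the unaveraged aEIF model for large $a\tau_w$, near and below threshold. For the perfect integrator with purely subthreshold adaptation, the averaged rate of Ladenbauer et al. is an exact upper bound. Its predictions about gain and noise, and the accompanying prediction about variability, do not extend to all inputs, however slow the adaptation is.

**Methodological aspects**

A long time constant $\tau_w$ does not by itself justify averaging the current. Voltage and current also interact on the shorter time scale $1/\omega=\sqrt{C\tau_w/a}$. In the example following Theorem 3, $\tau_w$ spans arbitrarily many ISIs, and the predicted change of the CV still has the wrong sign.

Theorem 1 gives no rate of convergence, and we have not proved an upper bound matching the worst-case error of order $\omega$. The limit also requires $\omega\gg g_L/C$. With the leak conductance of Ladenbauer et al., this means values of $a$ well above the range they explored. Our counterexamples concern their aPIF formulas and the generality of their conclusions, and do not dispute their numerical aEIF results.

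**Threshold and gain**

We found two ways in which adaptation increases gain. In the averaged leaky model at weak noise, stronger input can lower the mean voltage through more frequent resets, which weakens the current. In the unaveraged model, the input shifts probability between silent oscillations and tonic firing. At weak noise the switch occurs at

$$\mu=\frac aC(V_m-E_w)+\frac{J_c}2\,\Delta V\sqrt{\frac a{C\tau_w}}$$

for the limiting aPIF curve with $b=0$. This is the counterpart of the critical force in a tilted periodic potential (Risken 1996) and of the critical current in two-state descriptions of bistable neurons (Kullmann et al. 2022). Eq. (7) describes the transition at every value of the rescaled noise.

**ISI variability**

Near threshold, silent periods of order $\tau_w$ interrupt firing at intervals of order $1/\omega$, and the CV diverges. Below threshold, the oscillation energy must build up before each spike. For leaky and perfect neurons, this can bring the limiting CV arbitrarily close to $1/\sqrt2$, but no lower.

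In our examples of reduced variability, the adaptation current is positive on average but changes sign over time, as eq. (1) permits. We have not determined whether a conductance-based potassium current can produce the same reduction.
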